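# CONSTANT CAPACITY LOTSIZING BELOW THE EXPONENT 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the single item constant capacity lotsizing problem without backlogging can be solved in $O(n^{3/2-\varepsilon})$ expected arithmetic operations, where $n$ is the number of periods and $\varepsilon>0$ is a very small absolute constant. The batch, production and holding costs are linear but otherwise arbitrary, and the number of installable batches may vary with time. The algorithm is randomized and always returns an optimal plan. The best published bound known to us is $O(n^3)$, even with one batch per period.

We also reduce the minimum weight triangle problem in a graph with $e$ edges to lotsizing with $O(e)$ periods. Thus every lotsizing algorithm with exponent below $3/2$ yields a truly subcubic algorithm for all-pairs shortest paths with polynomially bounded integer weights. A near-linear one would detect triangles in near-linear time.

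**Keywords:** lotsizing, constant capacity, complexity, proximity, matrix multiplication.

## 1 Introduction

A single item is demanded in each of $n$ periods, and demand must be met from current production or from stock. Production capacity is installed in batches of one fixed size. At most $m_t$ batches can be installed in period $t$, and a batch is paid for in full even if it is only partly used. Each unit also incurs production and holding costs. All costs depend on the period, and we seek a cheapest plan.

Without capacities the problem takes $O(n\log n)$ time [1, 9, 20]. With arbitrary time-dependent capacities it is NP-hard [11]. The constant capacity case lies in between. For $m_t=1$, Florian and Klein [10] gave an $O(n^4)$ algorithm, which van Hoesel and Wagelmans [17] improved to $O(n^3)$. Pochet and Wolsey [15] obtained $O(n^3)$ for unlimited $m_t$. Van Vyve [18] obtained $O(n^3)$ for general $m_t$, even with backlogging, and $O(n^2\log n)$ for Wagner-Whitin costs without backlogging. The recent general frameworks [12, 14] are also cubic when specialized to constant capacity.

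We prove two results. Theorem 11 solves the problem without backlogging, for general $m_t$ and general linear costs, in $O(n^{3/2-\varepsilon})$ expected time. Theorem 13 shows that the problem contains the minimum weight triangle problem, already for $m_t=1$. So an exponent below $3/2$ implies a truly subcubic algorithm for all-pairs shortest paths. The first such algorithm was found only recently, by Alman and Vassilevska Williams [2], and we use their construction. The constant $\varepsilon$ is tiny, and our algorithm is not meant for practical use.

Section 2 fixes the notation and recalls some tools. Section 3 solves an auxiliary problem that models the choice of one fractional batch. Section 4 reduces lotsizing to that problem, and then reduces triangles to lotsizing. Both sections start with their building blocks. Section 5 lists open questions.

## 2 Preliminaries

Except in Section 4.3, the batch size is 1. Period $t$ has a demand $d_t\ge0$, an integer $m_t\ge0$, and costs $f_t,p_t,h_t$ of arbitrary sign. We write $d_{1t}=d_1+\dots+d_t$. The problem is

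$$
(LS)\qquad
\begin{aligned}
\min\ &\sum_{t=1}^n (f_ty_t+p_tx_t+h_ts_t),\\
&s_{t-1}+x_t=d_t+s_t,\quad 0\le x_t\le y_t,\quad s_t\ge0 && 1\le t\le n,\\
&y_t\in\{0,\dots,m_t\} && 1\le t\le n,\\
&s_0=s_n=0 .
\end{aligned}
$$

We assume feasibility, which is checked in linear time. Eliminating $s$, we may suppose that $h=0$. We may also suppose that $f\ge0$, since batches of negative cost can be installed in advance. A *plan* is then given by the cumulative productions $X_t=x_1+\dots+x_t\ge d_{1t}$, and costs $\sum_t(f_t\lceil x_t\rceil+p_tx_t)$. A time $t\in\{0,\dots,n\}$ with $X_t=d_{1t}$ is a *regeneration point*. A period with $x_t\notin\mathbb Z$ is *fractional*.

Arithmetic operations, comparisons and random choices have unit cost. The only real data that we round are the $d_{1t}$. The notation $\tilde O$ hides polylogarithmic factors. A *dyadic interval* has the form $\{k2^j+1,\dots,(k+1)2^j\}$. We use three known results.

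**Proposition 1** [18, Proposition 10]. *For linear costs, a cheapest integer vector $x$ with $0\le x_t\le m_t$ and $X_t\ge d_{1t}$ for all $t$ can be found in $O(n\log n)$ time.* ■

**Proposition 2** [13]. *The lower envelope of $n$ lines can be maintained under insertions and deletions, and a lowest line at a given abscissa can be found, in $O(\log^2n)$ time per operation.* ■

We also use the tree behind this result directly. Take a fixed list of lines sorted by slope, and a balanced binary tree on it. At each vertex, the difference between the envelopes of the two children is monotone. The vertex stores an additive offset and a *threshold*, possibly infinite, at which the lower child changes. We call this an *envelope tree*.

The envelope of any subtree is evaluated by one descent. Hence the lines below a given point can be listed in $\tilde O(1)$ time each. Adding a constant to an interval of the list changes $O(\log n)$ offsets, and the thresholds of the $O(\log n)$ vertices that the interval covers only partly. A threshold is recomputed in $\tilde O(1)$ time by one descent in each child, guided by the sign of the monotone difference.

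**Proposition 3** [6]. *Fix $d$. Given $N$ hyperplanes and $r\ge1$, one can partition $\mathbb R^d$ in $O(Nr^d)$ time into $O(r^d)$ relatively open, possibly unbounded simplices, each crossed by at most $N/r$ of the hyperplanes. A hyperplane crosses a simplex if it meets it without containing it.* ■

## 3 An Auxiliary Problem

### 3.1 Building Blocks

The first lemma is the construction of Alman and Vassilevska Williams, which rests on an identity of Schönhage [16]. Their Theorem 3 in [2] provides some $\gamma>0$ for each $q$. We need $\gamma$ arbitrarily large, and can afford a large $c$. Only the parameters change, but we give the proof in full.

**Lemma 4.** *For all $q,\gamma>0$ there is a constant $c$ with the following property. Two 0–1 matrices $A$ and $B$, of sizes $N_1\times D$ and $D\times N_2$, can be preprocessed in $O(N_1N_2/D^\gamma+(N_1+N_2)D^c)$ time so that any entry of $AB$ can be computed in $O(D^q)$ time.*

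**Proof.** Take *outer* variables $a_i,b_j$ for $1\le i,j\le3$ and *inner* variables $u_{ij},v_{ij}$ for $1\le i,j\le2$. Put $u_{i3}=0$, $u_{3j}=-u_{1j}-u_{2j}$, $v_{3j}=0$ and $v_{i3}=-v_{i1}-v_{i2}$. There are ten *symbols*: the nine pairs $ij$, and $0$. Define
$$\varphi_{ij}=a_i+u_{ij},\quad \psi_{ij}=b_j+v_{ij},\quad \varphi_0=-(a_1+a_2+a_3),\quad \psi_0=b_1+b_2+b_3 .$$
The columns of $u$ and the rows of $v$ sum to zero. Summing over the ten symbols therefore gives
$$\sum_\lambda\varphi_\lambda\psi_\lambda=\sum_{i,j\le2}u_{ij}v_{ij}.\tag{1}$$

Pad $D$ to $4^\mu$. Let $\ell=\kappa\mu$ for an integer $\kappa\ge19$ chosen below, and let $h=\lfloor\binom{\ell}{\mu}^{1/2}\rfloor$. Fix distinct $\mu$-subsets $Q_{xy}$ of $\{1,\dots,\ell\}$ for $1\le x,y\le h$. Cut the rows of $A$ into *bands*, each made of $h$ blocks of $3^{\ell-\mu}$ rows. Cut the columns of $B$ likewise.

A row band defines an array indexed by the words of length $\ell$ in the seven variables $a_i,u_{ij}$. A word whose inner letters occupy exactly $Q_{xy}$ receives an entry of block $x$: its outer letters spell the row and its inner letters spell the column. All other words receive 0. A column band defines an array in the same way, with block $y$ in place of block $x$.

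For a word $\lambda$ of $\ell$ symbols, let $\hat A(\lambda)$ be the sum, over all words $w$, of the entry at $w$ multiplied by the coefficients of $w_k$ in $\varphi_{\lambda_k}$, $1\le k\le\ell$. Define $\hat B(\lambda)$ with $\psi$. All these numbers are computed in $D^{O(1)}$ time per band.

Fix a row band and a column band. For a word $\omega$ of symbols and stars, let $\mathrm{val}(\omega)$ be the sum of $\hat A(\lambda)\hat B(\lambda)$ over all $\lambda$ obtained by replacing the stars with symbols. Suppose that $\omega$ has stars on $Q_{xy}$ and pairs elsewhere. By (1), only two words with matching inner letters on all of $Q_{xy}$ contribute. If their entries are nonzero, they have no other inner letter. So they carry $a_i$ and $b_j$ wherever $\omega$ carries $ij$. Hence $\mathrm{val}(\omega)$ is an entry of the product of blocks $x$ and $y$, and every entry of $AB$ arises in this way.

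Let $r=\lceil\theta\mu\rceil$ with $0<\theta<1$. We tabulate $\mathrm{val}$ on all words with at most $\mu-r$ letters from $\{0,*\}$. A word without stars costs one multiplication. Any other is the sum of ten tabulated words with fewer stars. The table has size
$$\sum_{k\le\mu-r}\binom{\ell}{k}2^k9^{\ell-k}\ \le\ 2^{\mu+1}\Big(\frac{9}{\kappa-1}\Big)^r\binom{\ell}{\mu}9^{\ell-\mu},$$
whereas the two bands determine at least $\frac14\binom{\ell}{\mu}9^{\ell-\mu}$ entries.

To compute an entry, expand its $\mu$ stars one at a time. Stop when no star remains, or when $r$ stars have become pairs, in which case the word is in the table. The recursion has at most $\sum_{k\le r}\binom{\mu}{k}9^k=O((9e/\theta)^{\theta\mu})$ leaves. Choose $\theta$ so that this is $O(D^{q/2})$. Then choose $\kappa$ so that $2^\mu(9/(\kappa-1))^{\theta\mu}\le D^{-\gamma-1}$. The overhead for handling words is polynomial in $\mu$ and is absorbed. ■

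We next apply the lemma to real data. The idea of replacing real comparisons by counts comes from [5], and the use of geometric partitions in min-plus products comes from [4].

**Proposition 5.** *There is a constant $c\ge7$ with the following property. Let $\Gamma\ge2$. We are given $N_1$ sets $P$, each of at most $\Gamma^8$ pairs $(f,p)$, and $N_2$ functions $\psi$, each the minimum of at most $\Gamma^8$ lines. Then $W$ queries $(P,\psi,\tau)$, asking for*
$$\min_{(f,p)\in P}\ \{f+\psi(p)+\tau p\},$$
*can be answered in expected time $\tilde O(W\Gamma+N_1N_2/\Gamma^{14}+(N_1+N_2)\Gamma^c)$.*

**Proof.** Repeat elements so that all sets and functions have the same size. If $\psi(p)=\min_k(g_k+\delta_kp)$, a query asks for the lowest at $\tau$ of the lines
$$\tau\mapsto f_j+g_k+p_j(\delta_k+\tau).$$
There are at most $\Gamma^{16}$ of them. We search in two phases.

First we maintain an open interval containing $\tau$, whose ends are infinite or are abscissas where two lines cross. While some pair of nonparallel lines crosses inside it, we draw such a pair uniformly and shrink the interval. If the drawn abscissa equals $\tau$, we call it $\tau^*$ and stop. Otherwise $\tau^*$ is the midpoint of the final interval. For an unbounded interval we take the point at distance 1 from its finite end, or 0 if there is none. The lines have the same order at $\tau^*$ as at $\tau$.

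In the second phase we hold one line. While some line is strictly lower at $\tau^*$, we replace ours by a uniformly drawn lower one. Each phase makes $O(\log\Gamma)$ draws in expectation.

A draw is made with $O(\log\Gamma)$ *counts*. A count gives the number of lines, or pairs of lines, that lie in a dyadic range of indices and satisfy the current condition. This condition does not involve $\tau$, and it involves at most six lines. Call a condition with all its indices specified a *test*. There are $\Gamma^{O(1)}$ tests and $\Gamma^{O(1)}$ counts, the same for all $(P,\psi)$. Each test is a Boolean combination of $O(1)$ polynomial inequalities of bounded degree in $O(1)$ numbers from $P$ and $\psi$.

Fix a test. Map $P$ to the vector of the monomials in its numbers, a point in a space of bounded dimension. Each $\psi$ then defines $O(1)$ affine functions on that space, whose signs decide the test. Apply Proposition 3 to their zero hyperplanes.

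Call $(P,\psi)$ *exceptional* if, for some test, a hyperplane of $\psi$ crosses the simplex containing the point of $P$. When $r$ is a large enough fixed power of $\Gamma$, there are $O(N_1N_2/\Gamma^{30})$ exceptional pairs. We list them and compute their full envelopes in $\tilde O(\Gamma^{16})$ time each. Their queries are answered by binary search.

For any other pair, a test is an inner product of two 0–1 vectors indexed by the simplices. The vector of $P$ marks its simplex. The vector of $\psi$ marks the simplices that it does not cross and on which the test holds. By concatenation, each count is an inner product of dimension $\Gamma^{O(1)}$.

Apply Lemma 4 to each count. Take $q$ small enough that a count takes $O(\Gamma^{1/2})$ time. Take $\gamma$ large enough that the terms $N_1N_2/D^\gamma$ sum to $O(N_1N_2/\Gamma^{14})$. ■

### 3.2 The Jump Problem

An instance of Problem $J$ has *positions* $1,\dots,n$, with $n$ a power of two, and numbers $\rho_1\le\dots\le\rho_n$. It has two arrays $\alpha,\beta$, initially zero, and a set $\mathcal L$ of at most $H$ powers of two. It lists at most $n$ operations of three kinds.

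- A *shift* adds a number to $\alpha$, or to $\beta$, on a dyadic interval whose length is in $\mathcal L$.
- A *transfer* adds a number to $\alpha$ and subtracts it from $\beta$ on a prefix of the positions.
- An *offer* $(f,p)$ gives each pair $i<i'$ the value $f+\alpha_i+\beta_{i'}+p(\rho_{i'}-\rho_i)$, using the current arrays.

For each $i'$ we want the least value given to a pair $(i,i')$, together with the offer and the $i$ attaining it.

**Proposition 6.** *For each fixed $H$ there is $\varepsilon>0$ such that $J$ can be solved in $O(n^{3/2-\varepsilon})$ expected time.*

**Proof.** We may assume that $n$ is large, and we ignore the rounding of parameters.

*Step 1: reduction to listing.* Consider the smallest dyadic interval containing $i$ and $i'$. We treat each of its $\log n$ possible lengths $\sigma$ separately. Call the dyadic intervals of length $\sigma$ *nodes*. From now on, a pair has $i$ in the left half and $i'$ in the right half of a node.

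We use random sampling as in [7]. Let $O_0$ be the set of offers, and let $O_{r+1}$ keep each member of $O_r$ with probability $1/2$. We work back from the first empty set, for which all minima are set to a sufficiently large constant.

Suppose that the minima over $O_{r+1}$ are known, and subtract them from $\beta$. A *violation* is an offer of $O_r$ together with an $i'$ such that the offer gives some pair $(i,i')$ a negative value. For fixed $i'$, rank the offers of $O_r$ by their best value. The violating ones precede every member of $O_{r+1}$, so their expected number is at most 1.

There are $O(\log n)$ rounds in expectation. It is thus enough to list the $v$ violations of a round in $\tilde O((n+v)\sqrt n/\Gamma)$ expected time, for some $\Gamma=n^{\Omega(1)}$.

*Step 2: choice of scale.* Take $c$ from Proposition 5 and put $K=c+19$. Give a length $w$ the ratio $\max(w/\sqrt n,\sqrt n/w)$. The $H+2$ ranges $(\Gamma,\Gamma^K]$ with $\Gamma=n^{1/(4K^j)}$, $1\le j\le H+2$, are disjoint. Choose one that contains the ratio of no length in $\mathcal L\cup\{\sigma\}$. Then $\Gamma^K\le n^{1/4}$, and each of these lengths is

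- *narrow*, that is, less than $\sqrt n/\Gamma^K$; or
- *medium*, that is, between $\sqrt n/\Gamma$ and $\Gamma\sqrt n$; or
- *wide*, that is, greater than $\Gamma^K\sqrt n$.

The least value in a node is
$$f+\min_{i\text{ left}}(\alpha_i-p\rho_i)+\min_{i'\text{ right}}(\beta_{i'}+p\rho_{i'}).\tag{2}$$
If $\sigma$ is wide, we keep two envelope trees per node and visit every node at every operation. This lists the violations in $\tilde O(n^{3/2}/\Gamma^K+v)$ time. So assume that $\sigma$ is not wide.

Cut the positions into dyadic *sectors* whose length is the least wide length in $\mathcal L$. If there is none, use one sector. A wide shift changes all values in a sector by the same amount. We therefore delete the wide shifts, and give each sector its own copy of the offers with $f$ adjusted. This takes $O(n^{3/2}/\Gamma^K)$ time.

*Step 3: cells.* If $\sigma$ is medium, the *cells* are the nodes. If $\sigma$ is narrow, they are the longest dyadic intervals of length at most $\sqrt n/\Gamma$. There are at most $2\Gamma\sqrt n$ cells, and each sector has at least $\Gamma^{K-1}$ of them. Let $f+\Phi_I(p)$ be the least value in cell $I$.

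An operation *concerns* $I$ if it is a shift meeting $I$, or a transfer covering some but not all of $I$. No other operation changes the values in $I$. An operation concerns $O(\Gamma^2)$ cells.

For medium $\sigma$ we keep the two envelope trees of each cell. For narrow $\sigma$, the expression (2) without $f$ is the minimum of at most $\sigma$ lines in $p$, which are found in $O(\sigma)$ time. We keep the lines of all nodes of a cell as in Proposition 2. A medium shift only changes an offset stored with the cell. A narrow shift or a transfer affects nodes of total length at most $\sqrt n/\Gamma^K$, and we replace their lines.

In both cases the maintenance takes $\tilde O(n^{3/2}/\Gamma)$ time, and we can *inspect* an offer in a cell. This means deciding in $\tilde O(1)$ time whether $f+\Phi_I(p)<0$, and then listing the violations. For medium $\sigma$, the trees list them in $\tilde O(1)$ time each. For narrow $\sigma$, we delete lowest lines while their value is negative, scan their nodes, and reinsert the lines. This takes $\tilde O(\sigma)$ time per violation.

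*Step 4: rows.* Cut the list of operations into *rows* of $R=\sqrt n/\Gamma^3$ operations. A row is *quiet* for a cell if none of its operations concerns that cell. Only $O(n\Gamma^2)$ combinations of a row and a cell are not quiet, and at most $v$ contain a violation. We can afford to inspect all their offers. It remains to decide which quiet combinations contain a violation.

Group the rows into *windows* of $L=\Gamma^{c+14}$ rows. We may spend $\tilde O(n)$ time per window, since $n^2/(RL)\le n^{3/2}/\Gamma$. Sort the offers of each window by $p$ and cut them into *buckets* of $L\Gamma^3$ offers, the last possibly smaller. There are $O(n/(L\Gamma^3))$ buckets in all.

The *range* of a bucket is the interval spanned by its values of $p$. Within a window, the ranges have disjoint interiors. Split each bucket into at most $2L$ *chunks*, each having at most $\Gamma^3$ offers, all from one row.

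*Step 5: the functions seen by a bucket.* Fix a window and a cell $I$.

Suppose first that $\sigma$ is narrow. Call a line *temporary* if it is inserted or deleted in the window. There are $O(n^{3/2}/\Gamma^K)$ temporary lines over all windows and cells. We test each against every quiet row of its window in which it is present, by binary search on the convex hull of that row's offers. The total time is $\tilde O(n^{3/2}L/\Gamma^K)=\tilde O(n^{3/2}/\Gamma^5)$. Up to the offset, the other lines have one envelope throughout the window, and only this envelope remains to be tested. Call its breakpoints *fixed*.

Suppose next that $\sigma$ is medium. A vertex of either tree is *moving* if some operation of the window covers it only partly. All ancestors of a moving vertex are moving. The maximal subtrees without moving vertices are *fixed subtrees*, and their envelopes change only by constants. Call their thresholds *fixed* breakpoints. Call all values taken in the window by thresholds of moving vertices *moving* breakpoints. There are $\tilde O(n\Gamma^2)$ moving breakpoints over all windows and cells.

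A bucket is *regular* for $I$ if the interior of its range contains no moving breakpoint and at most $\Gamma^7$ fixed breakpoints of $I$. Otherwise we inspect all its offers in $I$. A window has $O(n)$ fixed breakpoints, so the number of these inspections is
$$\tilde O\Big(n\Gamma^2+\frac{n}{RL}\cdot\frac{n}{\Gamma^7}\Big)\,L\Gamma^3=\tilde O(n^{3/2}/\Gamma).$$

Consider a regular bucket with $\sigma$ medium. At any time in the window, each moving vertex has a child that is lowest on the whole range. Thus each tree agrees on the range, up to a constant, with one fixed subtree, found by a descent. That subtree is affine on the range unless it has a fixed breakpoint in the interior.

Consequently, in both cases, the function to be tested on a regular bucket is an affine function plus one of at most $(\Gamma^7+1)^2$ functions $\psi$. These functions depend only on the bucket and the cell. On the range, each is the minimum of at most $\Gamma^7+1$ lines. Testing one chunk of a quiet row is therefore one query of Proposition 5.

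*Step 6: the queries.* Apply Proposition 5 once for each bucket and sector. If the sector has $\nu$ cells, then $N_1\le2L$, $N_2=O(\nu\Gamma^{14})$ and $W\le2L\nu$. Building the functions takes $\tilde O(\nu\Gamma^{21})$ time. Since $L=\Gamma^{c+14}$ and $\nu\ge\Gamma^c$, the whole call takes $\tilde O(L\nu\Gamma)$ expected time. Summing over sectors and buckets gives
$$\tilde O\Big(\frac{n}{L\Gamma^3}\cdot L\Gamma\cdot\Gamma\sqrt n\Big)=\tilde O(n^{3/2}/\Gamma).$$

Three passes over the operations suffice. The first collects the breakpoints and temporary lines. The second performs the tests of Step 5 and records the queries. The third lists the violations. As $\Gamma\ge n^{1/(4K^{H+2})}$, the result follows. ■

## 4 Constant Capacity Lotsizing

### 4.1 Building Blocks

Let $c_t=f_t+p_t$ be the cost of a full batch. Let $\bar x$ minimize $\sum c_t\bar x_t$ among the integer vectors with $0\le\bar x_t\le m_t$, $\bar X_t\ge d_{1t}$ and $\bar X_n=\lceil d_{1n}\rceil$. Break ties by minimizing $\sum\bar X_t$. Proposition 1 computes $\bar x$ if we add a constant to make all $c_t$ positive and treat the second objective lexicographically. Moving a batch to an earlier period never creates a shortage, so
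$$t<t',\quad \bar x_t<m_t,\quad \bar x_{t'}>0\quad\Longrightarrow\quad c_t\ge c_{t'}.\tag{3}$$

The next result is a proximity theorem in the spirit of [8]. Its bound does not depend on $n$.

**Proposition 7.** *Some optimal plan satisfies $|X_t-\bar X_t|<3$ for all $t$, and has at most one fractional period between consecutive regeneration points.*

**Proof.** Choose an optimal solution that minimizes $\sum X_t$ and is a vertex of the polytope obtained by fixing $y$. If two fractional periods had no regeneration point between them, production could be moved between them in both directions. This gives the second property, as in [10].

Put $e_t=x_t-\bar x_t$. We need two observations.

(i) Suppose that some periods with $e_t>0$ have $\sum e_t\ge1$. Then there are $\lambda_t\in[0,e_t]$ with sum 1 such that lowering each $x_t$ by $\lambda_t$ saves at least $\sum\lambda_tc_t$. If some $e_t\ge1$, take $\lambda_t=1$ there. Otherwise take $\lambda_t=e_t$ in a period with the largest $f_t$, and distribute the rest arbitrarily. That period saves a whole set-up, which is at least $\sum\lambda_tf_t$.

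(ii) Suppose that some periods with $e_t<0$ have $\sum|e_t|\ge1$. Then there are $\lambda'_t\in[0,|e_t|]$ with sum 1 such that raising each $x_t$ by $\lambda'_t$ costs at most $\sum\lambda'_tc_t$. If some $|e_t|\ge1$, take $\lambda'_t=1$ there. Otherwise $\lceil x_t\rceil=\bar x_t$ in all these periods, and no set-up is added.

Applying both changes keeps every $x_t$ in $[0,m_t]$ and increases the cost by at most
$$\sum_{t,t'}\lambda_t\lambda'_{t'}(c_{t'}-c_t).\tag{4}$$

Suppose that $X_u-\bar X_u\ge3$. Let $a<u<b$ be the nearest times at which the difference is at most 2. Apply (i) in $(a,u]$ and (ii) in $(u,b]$. The plan drops by at most 1, and only on $(a,b)$, so it remains feasible. By (3), the sum (4) is nonpositive. As $\sum X_t$ decreases, this is a contradiction.

Suppose that $X_u-\bar X_u\le-3$. Let $a<u<b$ be the nearest times at which the difference is at least $-2$. Apply (ii) in $(a,u]$ and (i) in $(u,b]$. The plan rises, so it remains feasible. For $\lambda_t\lambda'_{t'}>0$, moving a batch of $\bar x$ from $t'$ to $t$ is feasible, because $\bar X>X+2$ on $(a,b)$. This move lowers $\sum\bar X_t$, so $c_t>c_{t'}$. Then (4) is negative, again a contradiction. ■

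Write $X_t=\bar X_t+k+\rho$, with *residue* $\rho\in[0,1)$ and integer *level* $k$. The level is *allowed* at time $t$ for $\rho$ if $-3\le k\le2$ and $X_t\ge d_{1t}$. The allowed levels form an interval that contains $0,1,2$ and grows with $\rho$.

Let $M>2\sum_t(f_t+|p_t|)(m_t+1)$. For integer $y$, let $\tilde c_t(y)=c_ty$ on $[0,m_t]$, continued with slope $-M$ on the left and $M$ on the right. A schedule that pays such a penalty costs more than every feasible plan.

An *anchor* is a time $s$ together with a level $k\in\{-3,\dots,2\}$. For an allowed level $l$, define
$$F_t(\rho,l)=\min\Big\{M|k_s-k|+\sum_{u=s+1}^t\tilde c_u(\bar x_u+k_u-k_{u-1})\Big\}\qquad(t\ge s),$$
$$G_t(\rho,l)=\min\Big\{M|k_s-k|+\sum_{u=t+1}^s\tilde c_u(\bar x_u+k_u-k_{u-1})\Big\}\qquad(t\le s).$$
The minima are over sequences of levels allowed for $\rho$ with $k_t=l$. These are the costs of coming from, and going to, the anchor with full batches only. Extend both functions to all integers $l$, with slope $-M$ on the left and $M$ on the right. Put
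$$\Delta_t(\rho,l)=F_t(\rho,l+1)-F_t(\rho,l),\qquad \nabla_t(\rho,l)=G_t(\rho,l)-G_t(\rho,l+1).$$

Now consider an interval of times, renumbered $0,\dots,N$. By appending empty periods, we take $N$ to be a power of two. Fix a sorted list of $O(N)$ residues, with repetitions permitted. A *tiling* is a function of the time and the place in this list, given by a partition of this grid into $O(N)$ rectangles with a constant on each.

For a power of two $w\le N$, let $s_w(t)$ and $s'_w(t)$ be $t$ rounded down and up to a multiple of $w$. The *forward family* $(w,k)$ uses at time $t$ the function $F_t$ with anchor $(s_w(t),k)$. The *backward family* $(w,k)$ uses $G_t$ with anchor $(s'_w(t),k)$. Two further families, $F^0$ and $G^0$, use the anchors $(0,0)$ and $(N,0)$ at all times. Let $S_t(\rho)=F^0_t(\rho,0)$.

**Lemma 8.** *For every family and level $l$, the function $\Delta_t(\rho,l)$ is a tiling and is nondecreasing in $\rho$, and $\nabla_t(\rho,l)$ is a tiling and is nonincreasing in $\rho$. The function $S_t-S_{t-1}$ is a tiling. These tilings, and any $O(N)$ values of a family, can be computed in $\tilde O(N)$ time.*

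**Proof.** Fix a forward anchor and omit $\rho$. By induction, $F_t$ is convex in $l$ with slopes in $[-M,M]$. Because of the extension, for allowed $l$ we have
$$F_t(l)=\min_{0\le y\le m_t}\{F_{t-1}(l+\bar x_t-y)+c_ty\}.$$
This operation inserts $m_t$ copies of $c_t$ into the sorted list of slopes. Hence, for allowed $l\le1$,
$$\Delta_t(l)=\operatorname{median}\{\Delta_{t-1}(l+\bar x_t-m_t),\ c_t,\ \Delta_{t-1}(l+\bar x_t)\}.\tag{5}$$
Below the allowed levels $\Delta_t(l)=-M$, and for $l\ge2$ it equals $M$. At the anchor, $\Delta$ takes only the values $\pm M$ and is nondecreasing in $\rho$. Taking the median preserves monotonicity, and so does setting a prefix of the residues to $-M$.

At each of the five levels $-3,\dots,1$, call a maximal run of residues with a common value in $(-M,M)$ a *piece*. By (5), period $t$ acts as follows.

- A piece of value less than $c_t$ moves down by $\bar x_t$ levels.
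- A piece of value greater than $c_t$ moves up by $m_t-\bar x_t$ levels.
- The pieces of value $c_t$ are replaced by at most one new piece per level.
- Pieces that leave the five levels disappear. At each level a prefix is erased, which shortens at most one surviving piece.

Suppose that a piece of value $\pi$ moves strictly up in period $t$, and strictly down in a later period $t'$. Then $\bar x_t<m_t$, $\bar x_{t'}>0$ and $c_t<\pi<c_{t'}$, contrary to (3). So every piece moves $O(1)$ times.

It follows that creations, moves, shortenings and deletions number $O(1)$ per period on average. Start a new rectangle at each such event. Describe the runs of value $\pm M$ anew in every period. This gives the tilings. The pieces that move form prefixes or suffixes of sorted lists, so the events take $\tilde O(1)$ time each.

Convexity also gives
$$F_t(0)-F_{t-1}(0)=c_t\bar x_t+\sum_{l=0}^{\bar x_t-1}\min\{0,\Delta_{t-1}(l)-c_t\}+\sum_{l=\bar x_t-m_t}^{-1}\min\{0,c_t-\Delta_{t-1}(l)\}.$$
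Only the five levels contribute, and only on moving pieces and runs of value $\pm M$. These increments therefore have $O(N)$ steps in total. Accumulating them in a tree with interval additions gives any $O(N)$ required values in one sweep.

For a backward anchor, (5) becomes
$$\nabla_{t-1}(l)=\operatorname{median}\{\nabla_t(l-\bar x_t),\ c_t,\ \nabla_t(l-\bar x_t+m_t)\},$$
and the erased prefix receives the value $M$. Pieces of value less than $c_t$ move up by $\bar x_t$, and those of greater value move down by $m_t-\bar x_t$. As time decreases, (3) again forbids a move up followed by a move down. The rest is the same. ■

Call a real function on the grid *tame* if there are $O(1)$ tilings, each taking $O(1)$ values, with this property: wherever they take a given combination of values, the function agrees with a fixed sum of $O(1)$ tilings. Sums and differences of tame functions are tame. A tame function is also a minimum of $O(1)$ sums of $O(1)$ tilings, if we use the value $+\infty$ to exclude the wrong combinations.

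**Lemma 9.** *For every forward family $F$, backward family $G$ and fixed level $l$,*
$$F_t(\rho,l)=S_t(\rho)+\Theta(s,\rho)+\text{tame},\qquad G_t(\rho,l)=-S_t(\rho)+\Theta'(s',\rho)+\text{tame},$$
*where $s$ and $s'$ are the anchor times used at $t$. The tame functions can be constructed in $\tilde O(N)$ time. Each value of $\Theta$ or $\Theta'$ is obtained from $O(1)$ values of the families.*

**Proof.** By Lemma 8 we may take $l=0$. For any forward and backward family, $\min_l\{F_t(\rho,l)+G_t(\rho,l)\}$ is the least cost of joining their anchors. It depends on $t$ only through those anchors.

The minimum is attained at the least $l^*$ with $\Delta_t(\rho,l^*)\ge\nabla_t(\rho,l^*)$. This level is allowed and is monotone in $\rho$. So $l^*$ is a tiling with at most six values, found by binary search at each time. Given $l^*$, the difference between $F_t(\rho,0)+G_t(\rho,0)$ and the minimum is a signed sum of the $\Delta$ and $\nabla$. It is therefore tame.

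Applying this to $(F^0,G)$ gives the second formula. Applying it to $(F,G^0)$ and to $(F^0,G^0)$, and subtracting, gives the first. ■

### 4.2 The Algorithm

A regeneration point $a$ has residue $\rho_a=d_{1a}-\lfloor d_{1a}\rfloor$ and level $k_a=\lfloor d_{1a}\rfloor-\bar X_a$. A *link* $(a,j,b)$, with $a<j\le b$, is a schedule from $X_a=d_{1a}$ to $X_b=d_{1b}$ that uses allowed levels. It has residue $\rho_a$ up to time $j-1$, has residue $\rho_b$ from time $j$, and satisfies $0<x_j\le m_j$. Period $j$ is charged its true cost, and the other periods are charged $\tilde c$.

**Proposition 10.** *There is an absolute constant $\varepsilon'>0$ with the following property. Given numbers $V_a\in\mathbb R\cup\{+\infty\}$ on an interval of $N$ times, we can find for each $b$ a link within the interval that ends at $b$ and minimizes $V_a$ plus its cost. The total expected time is $\tilde O(N^{3/2-\varepsilon'})$.*

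**Proof.** Give each time a *source* position and a *sink* position, both carrying its residue. Sort the positions by residue, with sinks first among equal residues. Then source $a$ precedes sink $b$ exactly when $\rho_a<\rho_b$.

For a link $(a,j,b)$, take the largest $w$ for which $s=s_w(j-1)\ge a$. Then $s-w<a\le s$. Likewise, there is $w'$ for which $s'=s'_{w'}(j)$ satisfies $s'\le b<s'+w'$. We enumerate $w$ and $w'$, and the levels $l_1,l_2,l_3,l_4$ at times $s,j-1,j,s'$. We also enumerate whether $\rho_a<\rho_b$. There are $O(\log^2N)$ choices.

Fix one. Let $F,G$ be the families $(w,l_1)$, and let $F',G'$ be the families $(w',l_4)$. The costs before and after period $j$ are
$$\alpha(j,a)=V_a+G_a(\rho_a,k_a)+F_{j-1}(\rho_a,l_2),\qquad \beta(j,b)=G'_j(\rho_b,l_3)+F'_b(\rho_b,k_b).$$
We set $\alpha=+\infty$ unless the position is a source with $s-w<a\le s$, and $k_a$ and $l_2$ are allowed at times $a$ and $j-1$. We treat $\beta$ similarly.

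Put $y=\bar x_j+l_3-l_2$, so that $x_j=y+\rho_b-\rho_a$. If $\rho_a<\rho_b$, we require $0\le y<m_j$, and period $j$ costs $f_j(y+1)+p_jx_j$. Otherwise we require $1\le y\le m_j$, and it costs $f_jy+p_jx_j$. Thus each period that meets the requirement makes one offer. In the second case we reverse the positions and negate $\rho$ and $p$.

When an anchor time equals $j-1$ or $j$, we make the offer only if $l_1=l_2$ or $l_3=l_4$, respectively. When it equals $a$ or $b$, we keep that position only if $l_1=k_a$ or $l_4=k_b$, respectively. We also keep only positions for which the anchor level is allowed. Any remaining penalty at an anchor can be absorbed in an adjacent period, since $\tilde c$ has slopes in $[-M,M]$. The minimum over all choices is therefore exactly the minimum over links.

A run of at most $w$ periods with a common anchor $s$ has at most $w$ eligible sources. So the terms that depend only on $s$ and $a$, including $\Theta(s,\rho_a)$, form a tiling equal to $+\infty$ at all other positions. The same holds for sinks. The conditions that $l_2$ and $l_3$ be allowed are tilings too.

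By Lemmas 8 and 9, we are left with the minimum over $O(1)$ problems in which, at position $i$,$$\alpha(j,i)=S_j(\rho_i)+\sum_hT_h(j,i),\qquad \beta(j,i)=-S_j(\rho_i)+\sum_hT'_h(j,i).\tag{6}$$
The total number $H$ of tilings in (6) is an absolute constant.

Cut each rectangle into $O(\log N)$ rectangles whose positions form a dyadic interval. Choose one dyadic length for each tiling, and set that tiling to $+\infty$ outside its rectangles of that length. There are $O(\log^HN)$ choices. Every triple $(a,j,b)$ keeps its value for some choice, and no value decreases. So we may take the minimum over the choices.

Each choice is an instance of $J$ of size $O(N\log N)$. Replace $+\infty$ by a number $\Omega$ so large that values containing it can be recognized, and set aside the constant $H\Omega$. A rectangle with finite value $\xi$ becomes a shift by $\xi-\Omega$ at its beginning and the opposite shift at its end. At most $H$ lengths occur. The $O(N)$ steps of the functions $S_j-S_{j-1}$ become transfers, because $S$ has opposite signs in $\alpha$ and $\beta$. Proposition 6 completes the proof. ■

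We start with $V_0=0$ and $V_t=+\infty$ for $t>0$, and call SOLVE-LS$(0,n)$.

```
SOLVE-LS(u, v)
1  if u = v
2     then if u > 0 and d_u = 0 then V_u ← min(V_u, V_{u−1})
3          return
4  μ ← ⌊(u + v)/2⌋
5  SOLVE-LS(u, μ)
6  update V on [μ+1, v] with the best links from [u, μ]   (Proposition 10)
7  SOLVE-LS(μ+1, v)
```

**Theorem 11.** *There is an absolute constant $\varepsilon>0$ such that $LS$, the problem without backlogging, can be solved exactly in $O(n^{3/2-\varepsilon})$ expected arithmetic operations.*

**Proof.** Consider consecutive regeneration points $a<b$ of the plan of Proposition 7. If nothing is produced between them, then $b=a+1$ and $d_b=0$, and line 2 applies. Otherwise the plan forms a link, with $j$ the fractional period if there is one, and any producing period if not. Line 6 considers this link once $V_a$ is final. Hence $V_n$ is at most the optimum.

Conversely, $V_n$ is the cost of a schedule, and by the choice of $M$ this schedule pays no penalty. It is therefore an optimal plan. We recover its triples $(a,j,b)$ from the minimizers, and fill in each link in linear time by dynamic programming over the six levels.

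The expected time satisfies $T(n)\le2T(n/2)+\tilde O(n^{3/2-\varepsilon'})$. Any $\varepsilon<\min(\varepsilon',1/2)$ will do. ■

### 4.3 Triangles as a Special Case

A *counter program* is a list of instructions acting on an integer $z$, which starts at 0 and must finish at a given $Q$. There are two kinds of instruction, both with integer data.

- RAISE$(f,p)$, with $f\ge0$, either does nothing or increases $z$ by an integer $\delta>0$ at cost $f+p\delta$.
- TOLL$(\theta,\pi)$, with $1\le\theta\le Q$ and $\pi\ge0$, charges $\pi$ if $z<\theta$.

The last instruction is a RAISE. We want the cheapest run.

**Lemma 12.** *A counter program can be transformed in linear time into a lotsizing instance with at most two periods per instruction and any prescribed $m_t\ge1$. The optimal values differ by a known constant. The instance has zero holding costs. Its demands, batch size and other costs are nonnegative integers, polynomially bounded in the length and the data of the program.*

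**Proof.** The batch size is $C=Q+1$. We use numbers $\Omega_0\ll\Omega_1\ll\Omega_2$, each larger than the total variation of all cost terms of lower order. Total production is fixed and we may take $y_t=\lceil x_t/C\rceil$, so polynomially bounded values suffice.

A RAISE becomes a period with set-up cost $f$, unit cost $p+\Omega_1$ and no demand, except that the last one has demand $Q$. Let there be $r$ tolls. The $i$-th becomes two periods, with demands $\theta$ and $C-\theta$. A batch costs $\Omega_0(r-i)+\pi$ in the first of them and $\Omega_0(r-i)$ in the second. In both, each unused unit of installed capacity costs $\Omega_2$. To express this, add $\Omega_2C$ to the set-up cost and use the unit cost $-\Omega_2$.

Some optimal plan is integral, because fixing $y$ leaves a network flow problem. By the choice of $\Omega_2$, the toll periods produce only full batches. The other periods then produce a total congruent to $Q$ modulo $C$. By the choice of $\Omega_1$, this total is exactly $Q$. Their cumulative production is the counter $z$.

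As $z<C$, the first $i$ tolls need at least $i$ batches. By the choice of $\Omega_0$, each toll gets exactly one. That batch has to be in the first period precisely when $z<\theta$, which charges $\pi$.

Finally, add a common constant to all unit costs to make them nonnegative. This changes the cost of every plan by the same amount. ■

**Theorem 13.** *Let a graph have $e\ge1$ edges, with integer weights of absolute value at most $W$. In $O(e\log(e+1))$ time one can construct a lotsizing instance without backlogging that has $O(e)$ periods and any prescribed $m_t\ge1$. Its demands, batch size and costs are nonnegative integers polynomially bounded in $e$ and $W$. Its optimal value determines whether the graph has a triangle and, if so, the least weight of one.*

**Proof.** Let the vertices be $1,\dots,N$, none isolated, and let $w(i,j)$ be the weights. We construct a counter program with $Q=2N(N+1)$.

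We first show how to force the counter into a set $\theta_1<\dots<\theta_r$ and charge prescribed amounts $\phi(\theta_i)$. For large $\lambda$, consider the function equal to $\lambda(z+1)$ below $\theta_1$, and to $\phi(\theta_i)+\lambda(z-\theta_i)$ on $[\theta_i,\theta_{i+1})$, where $\theta_{r+1}=\infty$. It is the sum of $\lambda z$, a constant and $r$ tolls. At integers outside the set, it is at least $\lambda-\max|\phi|$.

Just after the first RAISE, the term $\lambda z$ is obtained by giving that instruction the price $\lambda$. Just before the last RAISE, it is obtained, up to a constant, by giving that instruction the price $-\lambda$.

For each vertex $j$ and its neighbours $i$ and $k$, call $2Nj+i$ an *entry* and $2Nj+N+k$ an *exit*. Put $M_1=6W+1$, $M_2=2NM_1$ and $M_3=5NM_2$. The program has three parts.

1. RAISE$(0,\lambda)$. Force the counter to an entry $2Nj+i$, and charge $w(i,j)+M_2i-M_3j$.
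2. For $i=1,\dots,N$ do the following. For each neighbour $k$ of $i$, execute
$$\text{RAISE}\big(M_4+w(i,k)-M_2i+M_1k^2+2M_1k(N-i),\ -2M_1k\big).$$
Then, for each neighbour $j$ of $i$, execute TOLL$(2Nj+i+1,\ 2NM_2)$.
3. Force the counter to an exit $z'=2Nj+N+k$, and charge $w(j,k)+M_1k^2+M_3j-T(z')$. Here $T(z')$ is the sum of all the tolls of part 2 evaluated at $z'$. End with RAISE$(0,-\lambda)$.

Choose $M_4$ to dominate the other terms, and then $\lambda$ to dominate $M_4$. Both are polynomially bounded. Entries and exits are disjoint, so an optimal run uses exactly one RAISE of part 2. Say that it uses the one indexed by $(i,k)$, and moves from $z=2Nj+i'$ to $z'=2Nj'+N+k'$. Since $z'>z$, we have $j'\ge j$.

Let $\nu$ count the earlier tolls of part 2 with $z<\theta\le z'$. Up to a known constant, the run costs $w(i',j)+w(i,k)+w(j',k')+E$, where
$$E=M_1(k-k')^2+(M_2+2M_1k)(i'-i)+2NM_2\nu+(M_3-4M_1Nk)(j'-j).$$
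The second term of $E$ is at least $-2M_2(N-1)$. There are four cases.

- If $j'>j$, the last term is at least $3NM_2$.
- If $j'=j$ and $i'<i$, the toll at $2Nj+i'+1$ gives $\nu\ge1$.
- If $j'=j$ and $i'>i$, the second term is at least $M_2$.
- If $j'=j$ and $i'=i$, then $\nu=0$ and $E=M_1(k-k')^2$.

Thus $E=0$ if $(i',j',k')=(i,j,k)$, and $E\ge M_1$ otherwise. The runs with $E=0$ correspond to triangles and cost their weight, which is at most $3W$. The other runs cost more than $3W$. The program has $O(e)$ instructions, and Lemma 12 applies. ■

**Corollary 14.** *Suppose that $LS$ with $m_t=1$ and polynomially bounded integer data can be solved in $O(n^\gamma)$ time, where $\gamma>1$. Then minimum weight triangle with polynomially bounded integer weights can be solved in $O(e^\gamma)$ time. If $\gamma<3/2$, all-pairs shortest paths with such weights can be solved on $N$ vertices in $O(N^{3-\delta})$ time for some $\delta>0$.*

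**Proof.** The first claim is Theorem 13. Since $e\le N^2$, the second follows from the subcubic equivalence of negative triangle detection and all-pairs shortest paths [19]. ■

Theorem 13 and Corollary 14 also hold for the problem with backlogging, because a large backlogging cost excludes backlog from integral optimal plans.

## 5 Perspectives

The exact exponent of constant capacity lotsizing remains open. We have shown that it is less than $3/2$ without backlogging. An exponent below $4/3$ would beat the $O(e^{2\omega/(\omega+1)})$ triangle detection bound of [3], even if the matrix multiplication exponent $\omega$ equals 2. This is evidence, though not a proof, that the $O(n\log n)$ bound of the uncapacitated problem cannot be matched.

Van Vyve [18] observes that backlogging often leaves the complexity of a lotsizing problem unchanged. Theorem 11 provides a test of this, since we have not extended it to backlogging. With backlogging, the marginal cost of a fractional quantity depends on the residue as well as on the period. The offers can then no longer be sorted into buckets common to all cells.

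It would also be useful to remove the randomization and to obtain a substantial value of $\varepsilon$.
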